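# Fractional Wasserstein Robustness via Truncated Diffusion Ambiguity Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In diffusion-based Distributionally Robust Optimization (DRO), an adversary fine-tunes a diffusion sampler within a score-matching budget. In practice it tunes only the last $K$ of the $T$ denoising steps. This paper asks which distributions such an adversary can produce. For smooth data in $\mathbb R^d$ and large $T$, the answer is, up to constant factors, a Wasserstein ball of order
$$p=\frac{2}{1+(d/2)+\dots+(d/2)^{K-1}}.$$
At a fixed budget and for $d\ge3$, the robust objective penalizes the $p$-Hölder seminorm of the loss. We also give a necessary and sufficient condition for the ambiguity set to collapse to the nominal distribution. The critical number of tuned steps has order $T$ for $d=1$ and order $\log^2T\,\log\log T$ for $d=2$. It equals $\log_{d/2}\log T+O(1)$ for $d\ge3$. For finitely supported data, the limiting set is exactly a total variation ball.

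## 1 Introduction

A DRO model protects against the distributions in its ambiguity set, so its value depends on what that set contains. Wen and Yang [1] proposed to use the outputs of all diffusion models with a small score-matching loss. They justify this by the likelihood bound of [4], which places every such output $Q$ in a ball for the divergence $D_{\rm KL}(P_0\|Q)$.

The set that is actually optimized over is smaller. To save computation, [1] and its extension [2] freeze all but the last few denoising steps and keep only the corresponding terms of the loss. The experiments in [1] tune 15 steps out of 500. The likelihood bound is blind to this choice. Its ball of radius $\epsilon$ contains $e^{-\epsilon}P_0+(1-e^{-\epsilon})Q$ for every $Q$, however many steps are tuned.

We show that the number of tuned steps sets the geometry of the ambiguity set. The loss charges a perturbation according to the *nominal* mass of the region where it acts. Earlier steps can herd samples into a small region, which a later step then moves cheaply. The sampler's noise limits how tightly samples can be herded, and this competition produces the exponent $p$. Related work is discussed in Appendix A.

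The contributions are as follows. **(1)** We identify the truncated ambiguity set with a transport ball of order $p$, with inner and outer bounds that match up to constants (Theorem 1). **(2)** We find the regularizer that it induces (Theorem 2). **(3)** We determine in every dimension how many steps must be tuned (Theorem 3). **(4)** We compute the exact limit for the empirical loss (Theorem 4).

## 2 DRO and Truncated Ambiguity Modeling

**The sampler.** Let $P_t$, $t\in[0,1]$, be the marginals of the forward process $dx=b(x,t)\,dt+r(t)\,dw$ in $\mathbb R^d$. Discretize the reverse process with $T$ Euler steps and put $\sigma=T^{-1/2}$. The last $K$ steps are tuned; $K$ is called $T'$ in [1]. Number them $k=1,\dots,K$ in the order of execution, and set
$$t_k=\frac{K-k+1}{T},\qquad \nu_k=P_{t_k},\qquad \sigma_k=r(t_k)\sigma,\qquad a_k=-b(\cdot,t_k)+r(t_k)^2\nabla\log\nu_k .$$
We take the frozen steps to be exact, so that they deliver $X_0\sim\nu_1$. The tuned steps are
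$$M_k=X_{k-1}+\sigma^2a_k(X_{k-1})+u_k(X_{k-1}),\qquad X_k=M_k+\sigma_kZ_k. \tag{1}$$
The $Z_k$ are independent standard Gaussians. The field $u_k=\sigma_k^2\,(s_\theta(\cdot,t_k)-\nabla\log\nu_k)$ is the displacement caused by using a score model $s_\theta$.

**The ambiguity set.** The likelihood-weighted denoising loss of the tuned steps, minus its irreducible part, is
$$J(u)=\sum_{k=1}^K\frac1{2\sigma_k^2}\int|u_k|^2\,d\nu_k .$$
Allowing all measurable $u$, define the ambiguity set and the worst-case excess risk of a loss $f$ by
$$\mathcal A_{T,K}(\epsilon)=\{\operatorname{Law}(X_K):J(u)\le\epsilon\},\qquad G_T(f)=\sup_{Q\in\mathcal A_{T,K}(\epsilon)}\mathbb E_Qf-\mathbb E_{P_0}f .$$
Our outer bounds therefore hold for every network architecture. Our inner bounds describe an unrestricted score class.

**Transport balls.** For $p>0$, let $\mathcal T_p(P,Q)$ be the infimum of $\mathbb E|X-Y|^p$ over couplings of $P$ and $Q$. The corresponding excess risk is
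$$H_p(f,\rho)=\sup\{\mathbb E_Qf-\mathbb E_{P_0}f:\ \mathcal T_p(P_0,Q)\le\rho\}.$$

## 3 Method

### 3.1 The exponent

The following heuristic guides the proofs. Suppose each step may spend $\lambda$ per unit mass. The first step can move samples a distance $\sigma\lambda^{1/2}$. Suppose $k-1$ steps have gathered each cell of side $\sigma\lambda^{e_{k-1}}$ into a cloud of width $\sigma$. Step $k$ pays only for the clouds, which fill a fraction $\lambda^{-de_{k-1}}$ of space. It can therefore move them a distance $\sigma\lambda^{e_k}$, where
$$2e_k=1+de_{k-1},\quad e_0=0,\qquad\text{that is,}\qquad e_k=\frac12\sum_{j<k}(d/2)^j. \tag{2}$$
Moving a unit of mass a distance $D$ should thus cost $(D/\sigma)^p$, where $p=1/e_K$.

### 3.2 The relay adversary

We say that step $k$ *sends* a set $E$ to a point $y$ if $u_k(x)=y-x-\sigma^2a_k(x)$ on $E$. Then $M_k=y$ whenever $X_{k-1}\in E$. Unspecified values of $u_k$ are zero.

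> **Algorithm 1 (Relay).** The inputs are $K\ge2$, parameters $\lambda\ge1$ and $R>0$, and a target $y$.
>
> Let $h_k$ be the power of two in $[2^k\lambda^{e_k},2^{k+1}\lambda^{e_k})$. A *block* is a cube $U$ of side $\sigma h_{K-1}$. For $1\le k<K$, partition $U$ into nested level-$k$ cells of side $\sigma h_k$. The *window* of a level-$k$ cell is the open ball of radius $Rk\sigma$ about its center.
>
> - Step 1 sends each level-1 cell to its center.
> - Step $k$, for $1<k<K$, sends the window of each level-$(k-1)$ cell to the center of its parent cell.
> - Step $K$ sends the window of $U$ to $y$.

The cost of the relay is computed in Appendix C.

## 4 Analysis

Theorems 1–3 use the regularity assumptions of Appendix B, which cover, for example, Gaussian mixtures under an Ornstein–Uhlenbeck process. Limits are taken as $T\to\infty$ with $d$ fixed, and convergence of distributions is weak. Unless indicated otherwise, $c$ and $C$ are positive constants depending only on $d$ and the constants in those assumptions.

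**Theorem 1 (Geometry of the ambiguity set).** *Fix $K\ge2$ and $\rho>0$. Let $p=1/e_K$ and $\epsilon=\rho T^{p/2}$.*

*(a) Every sequence $Q_T\in\mathcal A_{T,K}(\epsilon)$ is tight, and each limit point $Q$ satisfies $\mathcal T_p(P_0,Q)\le C\rho$.*

*(b) For each $\delta\in(0,1)$ there is $c_{\delta,K}>0$ with the following property. If $\mathcal T_p(P_0,Q)\le c_{\delta,K}\rho$, then $(1-\delta)Q+\delta P_0$ is the limit of such a sequence.*

*(c) For every bounded continuous $f$,*
$$c_K H_p(f,\rho)\le\liminf G_T(f)\le\limsup G_T(f)\le C H_p(f,\rho).$$
*For $d\ge3$, all constants are independent of $K$.*

The proof is in Appendix D.2. The first exponents are shown below. For $d\ge3$, two tuned steps already give a strictly concave transport cost, although the loss $J$ is quadratic.

| | $K=2$ | $K=3$ | $K=4$ | large $K$ |
|---|---|---|---|---|
| $d=1$ | $4/3$ | $8/7$ | $16/15$ | $p\downarrow1$ |
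| $d=2$ | $1$ | $2/3$ | $1/2$ | $p=2/K$ |
| $d=3$ | $4/5$ | $8/19$ | $16/65$ | $p\sim(2/3)^K$ |

Theorem 1 lets the budget grow with $T$. The next two results keep it fixed. Write $[f]_p=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^p$.

**Theorem 2 (Hölder regularization).** *Fix $d\ge3$, $K\ge2$ and $\epsilon>0$. For every bounded Lipschitz $f$,*
$$c\,\epsilon\,[f]_p\le\liminf T^{p/2}G_T(f)\le\limsup T^{p/2}G_T(f)\le C\,\epsilon\,[f]_p .$$

The proof is in Appendix D.3. Wasserstein DRO of order at least one penalizes a norm of the gradient [8]. Here the penalty is nonlocal, and $[f]_p$ tends to $\sup f-\inf f$ as $K$ grows.

Now let $K=K_T\le T$ vary. We say that the ambiguity set *collapses* if every sequence $Q_T\in\mathcal A_{T,K_T}(\epsilon)$ converges to $P_0$. Equivalently, $G_T(f)\to0$ for every bounded continuous loss.

**Theorem 3 (Number of tuned steps).** *Fix $\epsilon>0$. The ambiguity set collapses if and only if*
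$$\begin{cases}K=o(T), & d=1,\\ K=o(\log^2T\,\log\log T), & d=2,\\ K-\log_{d/2}\log T\to-\infty, & d\ge3.\end{cases}$$

The proof is in Appendices D.4 and D.5. In one dimension, a constant fraction of the steps must be tuned. From three dimensions on, very few are needed. With the values $T=500$ and $K=15$ of [1] and any $d\ge3$, the factor $T^{-p/2}$ exceeds $0.99$. This is consistent with the reported success of truncation, although our asymptotic statements do not certify a particular finite instance.

Finally, consider the empirical loss, for which $P_0$ is finitely supported. Let $L_0=T$ and $L_{j+1}=\log L_j$, and let $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

**Theorem 4 (Empirical loss).** *Let $P_0$ be finitely supported, $b=0$ and $r=1$. Fix $K\ge2$ and $\rho>0$, and let $\epsilon=\rho(K-1)L_{K-1}$. Every limit point $Q$ of a sequence $Q_T\in\mathcal A_{T,K}(\epsilon)$ satisfies $\mathrm{TV}(P_0,Q)\le\rho$. Conversely, every $Q$ satisfying this inequality is the limit of such a sequence.*

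The proof is in Appendix D.6. In this limit, the price of moving mass does not depend on its destination. Any preference for realistic samples must then come from the network or its training.

## 5 Conclusion

Choosing the number of tuned steps amounts to choosing the order of a transport cost. We have determined that order and the threshold below which robustness disappears. The results concern fixed dimension, a uniform time grid and likelihood weighting. We have not determined the optimal constants in Theorems 1 and 2, or their dependence on $d$.

## Appendix A. Related Work

### A.1 Distributionally robust optimization

Diffusion ambiguity sets were introduced in [1] and developed in [2, 3]. These papers describe the set through the Kullback–Leibler bound of [4], and the truncation is supported there by experiments. To our knowledge, its effect on the set has not been analyzed. Theorem 2 is modeled on the relation between Wasserstein DRO and variation regularization in [8].

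### A.2 Score perturbations and hierarchical transport

Dupuis et al. [5] show that, in continuous time, the bound of [4] is tight in the worst case as the horizon grows. Theorems 2 and 3 show that the truncated sampler can fall far short of that bound, and quantify by how much. Zhou [6] uses score errors in remote tails to make the moments of an Euler sampler diverge while it still converges weakly. Theorems 1–3 concern bounded losses and perturbations in the bulk of the data. Heydecker [7] constructs pathological trajectories of a Fokker–Planck equation with square-integrable drift in dimensions $d\ge2$. This is a related continuous-time phenomenon, in which the number of steps plays no role.

Quantizing in one stage to make the next stage cheap is the idea behind Witsenhausen's counterexample [9] and the strategies of Mitter and Sahai [10]. Recursive subdivision is also the standard construction for bounded-hop Euclidean spanning trees [11], and a $\log\log$ depth threshold occurs for random spanning trees [12]. In our problem, noise redisperses the mass after each hop, and the lower bounds must cover arbitrary vector fields. Losses of mass to this noise account for the factor $\log\log T$ in the plane.

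## Appendix B. Preliminaries

**Assumptions.** The $P_t$ are positive densities, continuously differentiable in $x$. There are constants $\kappa,C_0\ge1$ such that, for all $x$ and all $t,t'\in[0,1]$:

1. $\kappa^{-1}\le r(t)\le\kappa$ and $\int|x|^2dP_t\le C_0$.
2. $|b(x,t)|+|\nabla\log P_t(x)|\le C_0(1+|x|)$.
3. $|\log P_t(x)-\log P_{t'}(x)|\le C_0|t-t'|(1+|x|)^2$.

These follow from the standing assumptions of [1]. For the third, apply the Fokker–Planck equation to $\log P_t$ and use the Lipschitz bounds assumed there on the drift and score.

On bounded sets, the $P_t$ are uniformly bounded above and below, and they converge uniformly to $P_0$ as $t\to0$. Assumptions 1 and 3 give $\mathrm{TV}(P_t,P_0)\le Ct$. If $K\sigma^2\le\ell^2\le1$, Assumptions 2 and 3 give
$$\nu_1(x)\le C\nu_k(y)\qquad\text{whenever } |x|\le1/\ell,\ |y-x|\le\ell. \tag{3}$$

For $k\ge2$, the conditional density of $X_{k-1}$ given the earlier states is at most $C\sigma^{-d}$, whatever $u$ is. Hence, on the region in (3),
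$$\text{the joint density of }(X_0,X_{k-1})\text{ at }(x,y)\text{ is at most }C\sigma^{-d}\nu_k(y). \tag{4}$$

## Appendix C. Details of the Relay Adversary

Given $\delta\in(0,1)$, choose $R$ so that
$$\prod_{k=1}^{K-1}\Pr(|\sigma_kZ_k|<Rk\sigma)=1-\delta .$$
By a union bound, $R\le R_\delta$ for some $R_\delta\ge1$ independent of $K$ and $T$. Assume $\lambda\ge4R_\delta^2$. Then $Rk\le h_k/4$, so each window lies inside its cell.

A sample *succeeds* if it starts in a block and $|\sigma_kZ_k|<Rk\sigma$ for all $k<K$. In that case $M_K=y$. From any starting point in the block, success has probability exactly $1-\delta$.

**Lemma 1.** *Suppose $|x-y|\le\sigma\lambda^{e_K}$ and $\sigma|a_k(x)|\le1$ for all $x\in U$ and all $k$. Then the relay on $U$ has*
$$J(u)\le A\lambda\,|U|\max_k\sup_U\nu_k,\qquad A=C_\delta\sum_{k=1}^Kk^d2^{-(d-2)k}.$$
*In particular, $A$ is bounded independently of $K$ when $d\ge3$.*

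*Proof.* At every step, $|u_k|\le C\sigma h_k$. Step 1 acts on all of $U$, and $h_1^2\le16\lambda$. Step $k\ge2$ acts on a fraction at most $C(Rk/h_{k-1})^d$ of $U$. By (2),
$$h_k^2/h_{k-1}^d\le C2^{-(d-2)k}\lambda^{2e_k-de_{k-1}}=C2^{-(d-2)k}\lambda .$$
Sum over $k$. ∎

We only use blocks in a fixed bounded set, where the condition on $a_k$ holds for large $T$. Relays on disjoint blocks have disjoint supports, so their costs add.

## Appendix D. Theorem Proofs

### D.1 A displacement bound for every adversary

Put $\lambda_0=4$ if $d\ge2$, and $\lambda_0=2^{2^K}$ if $d=1$. For $\lambda\ge\lambda_0$ and $1\le k\le K$, we have $\lambda^{e_k}\ge2\lambda^{e_{k-1}}$. Define
$$\Lambda=\big(|X_K-X_0|/2\sigma\big)^p .$$

**Lemma 2.** *Let $\lambda_0\le\lambda_1\le\lambda_2$ and $2\sigma\lambda_2^{e_{K-1}}\le\ell\le1$. For every $u$,*
$$\mathbb E\big[(\min\{\Lambda,\lambda_2\}-\lambda_1)_+;\ |X_0|\le1/\ell\big]\le C\big(J(u)+1/\lambda_1\big).$$

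*Proof.* The hypothesis gives $\ell\ge2^K\sigma\ge\sqrt K\sigma$, so (4) applies. Work on $\{|X_0|\le1/\ell\}$ and fix $\lambda\in[\lambda_1,\lambda_2]$.

If $\Lambda>\lambda$, then $|X_K-X_0|>\sigma\sum_k\lambda^{e_k}$. So there is a first $k$ with $|X_k-X_{k-1}|>\sigma\lambda^{e_k}$. For this $k$,
$$|X_{k-1}-X_0|\le2\sigma\lambda^{e_{k-1}}\le\ell, \tag{5}$$
and therefore $\sigma^2|a_k(X_{k-1})|\le C\sigma^2/\ell\le C\sigma$. One of two things must happen.

The first possibility is $C+\kappa|Z_k|>\lambda^{e_k}/2$. By the fourth-moment bound, these events have total probability at most $C\sum_k\lambda^{-4e_k}\le C\lambda^{-2}$.

The second is that (5) holds and $|u_k(X_{k-1})|>\sigma\lambda^{e_k}/2$. Integrating (4) over $x$ bounds the probability of this event by
$$C\lambda^{de_{k-1}}\,\nu_k\{|u_k|>\sigma\lambda^{e_k}/2\}.$$
The same bound holds for $k=1$, because $X_0\sim\nu_1$.

Now integrate $\Pr(\Lambda>\lambda,\ |X_0|\le1/\ell)$ over $[\lambda_1,\lambda_2]$. Since $de_{k-1}=2e_k-1$,
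$$\int_0^\infty\lambda^{de_{k-1}}\,\nu_k\{|u_k|>\sigma\lambda^{e_k}/2\}\,d\lambda=\frac{2}{e_k\sigma^2}\int|u_k|^2d\nu_k .$$
As $e_k\ge1/2$, these integrals sum to at most $CJ(u)$. ∎

### D.2 Proof of Theorem 1

**Part (a).** Fix $D>0$ and $\ell\in(0,1]$. Apply Lemma 2 with $\lambda_1=\lambda_0$ and $\lambda_2=(D/2\sigma)^p$. Its hypothesis holds for large $T$ because $pe_{K-1}<1$. Multiply by $(2\sigma)^p$, let $T\to\infty$, and then let $\ell\to0$. This gives
$$\limsup\mathbb E\min\{|X_K-X_0|,D\}^p\le C\rho\qquad\text{for every }D.$$
Since $\nu_1\to P_0$, the pairs $(X_0,X_K)$ are tight. Letting $D\to\infty$ shows that every limiting coupling has cost at most $C\rho$.

**Part (b).** Take $c_{\delta,K}=1/(3A)$. We first approximate $Q$ arbitrarily well by measures
$$Q'=P_0|_{(\bigcup_iV_i)^c}+\sum_iP_0(V_i)\,\delta_{y_i},$$
where the $V_i$ are finitely many disjoint cubes and
$$\sum_iD_i^p\,|V_i|\sup_{V_i}P_0\le\frac{2\rho}{3A},\qquad D_i=\sup_{x\in V_i}|x-y_i|. \tag{6}$$
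To do so, take an optimal coupling and leave in place all mass with an endpoint outside a large box. Round the remaining targets to a fine grid and cut the box into small cubes. Split each cube into much smaller subcubes, and allot these to the targets in approximately the proportions prescribed by the coupling. Since $P_0$ is continuous and positive, the sum in (6) approaches the cost of the truncated coupling, which is at most $\rho/(3A)$.

In $V_i$, use relays with target $y_i$ and parameter $\lambda=(D_i/\sigma)^p$. The blocks have side $O(\sigma^{1-pe_{K-1}})\to0$, so they fill $V_i$ up to a vanishing boundary layer. Lemma 1 and (6) give $J(u)\le\rho\sigma^{-p}$ for large $T$.

Successful samples end at $y_i+\sigma_KZ_K$. To follow the others, put
$$N=\sum_{k=1}^K|\sigma^2a_k(X_{k-1})+\sigma_kZ_k| .$$
Since $K$ is fixed and $u$ is uniformly bounded, $\mathbb EN^2=O(\sigma^2)$. Let $\underline\lambda\to\infty$ be the smallest relay parameter in use. With probability tending to one, $N<\sigma\sqrt{\underline\lambda}/2$. Work on this event.

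Every window is at distance at least $\sigma\sqrt{\underline\lambda}/2$ from the complement of its block. Hence a sample starting outside the blocks never enters a window. Within a block, the center of a cell is at distance at least $\sigma(\sqrt{\underline\lambda}-RK)$ from all windows of higher level. Hence, for large $T$, a sample that misses its window is never displaced by $u$ again. All unsuccessful samples thus move by $o(1)$.

The output therefore converges to $(1-\delta)Q'+\delta P_0$. A diagonal argument over $Q'$ proves (b).

**Part (c).** The function $\rho\mapsto H_p(f,\rho)$ is concave and nondecreasing, and it vanishes at zero. Combine this with (a), and with (b) for $\delta=1/2$. ∎

### D.3 Proof of Theorem 2

Here $p<1$, and $\mathbb Ef(X_0)=\mathbb E_{P_0}f+O(\sigma^2)$. We may assume that $f$ is not constant.

**Upper bound.** Choose $D$ with $[f]_pD^p\ge\sup f-\inf f$. Put $\lambda_2=(D/2\sigma)^p$ and $\ell=2\sigma\lambda_2^{e_{K-1}}$. By (2), $pe_{K-1}=(2-p)/d$, so
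$$\Pr(|X_0|>1/\ell)=O\big(\sigma^{2-2(2-p)/d}\big)=o(\sigma^p).$$
The last step holds because the two exponents differ by $(2-p)(1-2/d)>0$.

Fix $\lambda_1\ge4$. On $\{\Lambda\le2\lambda_1\}$, the Lipschitz property gives $|f(X_K)-f(X_0)|=O(\sigma)$. On the complement, for large $T$,
$$|f(X_K)-f(X_0)|\le[f]_p(2\sigma)^p\min\{\Lambda,\lambda_2\}\le2[f]_p(2\sigma)^p\big(\min\{\Lambda,\lambda_2\}-\lambda_1\big).$$
Lemma 2 yields $\limsup\sigma^{-p}G_T(f)\le C[f]_p(\epsilon+1/\lambda_1)$. Let $\lambda_1\to\infty$.

**Lower bound.** Fix $x,y$ with $f(y)>f(x)$. Use relays with target $y$, $\delta=1/2$ and $\lambda=(2|x-y|/\sigma)^p$. A block has volume $O(\sigma^{d-2+p})=o(\sigma^p)$. So there is a cube $V$, centered at $x$ and tiled by blocks, with
$$P_0(x)|V|\sim\frac{\epsilon}{2A\lambda}.$$
By Lemma 1, $J(u)\le\epsilon$ for large $T$. The side $v$ of $V$ has order $\sigma^{p/d}$.

Let $E$ be the event that $X_k\in V$ for some $k<K$, and define $N$ as in D.2. Let $2V$ be the concentric cube of twice the side. Then
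$$\Pr(E)\le\nu_1(2V)+\Pr(N\ge v/2)=O(\sigma^p).$$
Off $E$, we have $|X_K-X_0|\le N$. On $E$, the first visit to $V$ shows that $X_0$ is within $N+Cv$ of $x$. The last visit shows that $X_K$ is within $N+Cv$ of either $x$ or $y$. Hence
$$f(X_K)-f(X_0)\ge(f(y)-f(x))\mathbf 1_{\rm success}-C\operatorname{Lip}(f)\,(N+v\mathbf 1_E).$$
The last term has expectation $o(\sigma^p)$, and success has probability $\nu_1(V)/2$. Therefore
$$\liminf\sigma^{-p}G_T(f)\ge\frac{\epsilon}{8A}\,\frac{f(y)-f(x)}{|x-y|^p}.$$
Take the supremum over $x$ and $y$. ∎

### D.4 Proof of Theorem 3: collapse below the threshold

In each case $K=o(T)$, so $\nu_1\to P_0$. It suffices to prove that, for each fixed $\ell\in(0,1]$,
$$\sup_{J(u)\le\epsilon}\Pr\big(|X_0|\le1/\ell,\ |X_K-X_0|>\ell\big)\to0. \tag{7}$$

#### D.4.1 Dimension at least three

The hypothesis says that $p\log T\to\infty$, so $\lambda_2=(\ell/2\sigma)^p\to\infty$. By Lemma 2 with $\lambda_1=4$, the probability in (7) is at most $C(\epsilon+1)/(\lambda_2-4)\to0$.

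#### D.4.2 Dimension two

We surround the starting point with many expanding circles. Crossing one requires help from $u$, and the budget cannot make this help reliable at all of them.

Put $L=\log(1/\sigma)$, $n=\lfloor L/8\rfloor$ and $v=L/(8\max\{K,L^2\})$. Then $v\to0$ and $1/v=o(L\log L)$. For $0\le j\le n$ and $1\le k\le K$, define
$$B_{j,k}=\sigma^{1/2}e^{j+vk}\in[\sigma^{1/2},\sigma^{1/4}],\qquad S_k=\log\frac{|M_k-X_0|}{\sigma^{1/2}}-vk .$$
Thus $S_k\le j$ exactly when $|M_k-X_0|\le B_{j,k}$. All probabilities and expectations below are restricted to $\{|X_0|\le1/\ell\}$, and $T$ is large.

Let $\mathcal G$ be the event that $|\sigma_kZ_k|\le\sigma^{3/4}$ for all $k$. Then $\Pr(\mathcal G^c)=o(1/L)$. By Markov's inequality, $\Pr(S_1>0)\le C\epsilon\sigma$.

For $1\le j\le n$, let $\tau_j$ be the first $k$ with $S_k>j-1$. Call level $j$ *entered* if $\tau_j\le K$ and $S_{\tau_j}\le j$. Call it *skipped* if $2\le\tau_j\le K$ and $S_{\tau_j}>j$. On $\mathcal G\cap\{S_1\le0\}\cap\{|X_K-X_0|>\ell\}$ we have $S_K>n$, so all $n$ levels are entered or skipped. It is therefore enough to show that, on $\mathcal G$, the expected number of such levels is $o(L)$.

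*Skipped levels.* If $j$ is skipped with $\tau_j=k+1$, then on $\mathcal G$,
$$|X_k-X_0|\le0.4B_{j,k},\qquad |u_{k+1}(X_k)|>B_{j,k}/2 .$$
By (4) and a geometric sum over $j$, the expected number of skipped levels on $\mathcal G$ is at most
$$C\sigma^{-2}\sum_{k<K}\int\sum_jB_{j,k}^2\,\mathbf 1\{B_{j,k}<2|u_{k+1}|\}\,d\nu_{k+1}\le C\epsilon .$$

*Entered levels.* Define
$$F_{j,k}(x)=\Big\{y:\ |y-x|\le(1+\tfrac v4)B_{j,k},\quad |y-x|+|u_{k+1}(y)|>(1+\tfrac v2)B_{j,k}\Big\}.$$
We have $B_{j,k+1}\ge(1+v)B_{j,k}$, while the noise on $\mathcal G$ and the nominal drift are $o(vB_{j,k})$. Consequently,
$$\text{on }\mathcal G,\qquad S_k\le j<S_{k+1}\ \Longrightarrow\ X_k\in F_{j,k}(X_0). \tag{8}$$

Set $W_j=\sum_{k<K}|F_{j,k}(X_0)|/(2\pi\sigma_k^2)$. For fixed $y$, the set $\{x:y\in F_{j,k}(x)\}$ is empty unless $B_{j,k}<4|u_{k+1}(y)|/v$. It lies in an annulus of area at most $4\pi B_{j,k}|u_{k+1}(y)|$. Summing these areas over $j$ gives at most $C|u_{k+1}(y)|^2/v$. By (3) and Fubini's theorem,
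$$\mathbb E\sum_jW_j\le C\epsilon/v=o(L\log L). \tag{9}$$

Among planar sets of a given area, the centered disk has the largest Gaussian measure. Hence, for every $m$ and $F$,
$$\Pr(m+\sigma_kZ_k\notin F)\ge\exp\big(-|F|/(2\pi\sigma_k^2)\big).$$
The event that $j$ is entered with $\tau_j=k$ is determined by $X_0,Z_1,\dots,Z_{k-1}$. Given these variables, successive conditioning shows that, with probability at least $e^{-W_j}$, we have $X_i\notin F_{j,i}(X_0)$ for all $k\le i<K$.

If this happens and $\mathcal G$ holds, (8) forces $\max_iS_i\in(j-1,j]$. These conclusions are mutually exclusive for different $j$. Therefore
$$\sum_j\mathbb E\big[e^{-W_j};\ j\text{ entered}\big]\le1+n\Pr(\mathcal G^c)\le2 .$$
Split according to whether $W_j\le\frac12\log L$, and use (9):
$$\sum_j\Pr(j\text{ entered})\le2\sqrt L+\frac2{\log L}\,\mathbb E\sum_jW_j=o(L).$$
This proves (7).

#### D.4.3 Dimension one

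A sample that crosses an interval must meet other samples that stay nearly still. The classical device of exchanging paths at a meeting time then shows that it is too likely to stop on the way.

Write $\omega_k=\sigma^2a_k+u_k$. Interpolate step $k$ as a jump by $\omega_k(X_{k-1})$, followed by a Brownian phase of duration $\sigma_k^2$.

Suppose (7) fails. Cover $[-1/\ell,1/\ell]$ by finitely many short intervals, pass to a subsequence, and reflect if necessary. We obtain $x_0$, $\eta>0$ and feasible adversaries for which the following *crossing event* has probability at least $\eta$: the start satisfies $|X_0-x_0|\le\ell/8$, and the interpolated path first leaves $I^+=(x_0-\ell/2,x_0+\ell/2)$ on the right.

Put $I=[x_0+\ell/4,x_0+\ell/3]$. In this argument, constants may also depend on $\ell$, $\epsilon$ and $\eta$. Since the $\nu_k$ are bounded below on $I^+$,
$$\sum_k\int_{I^+}\omega_k(y)^2\,dy\le C\sigma^2. \tag{10}$$

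Start a second sample $X'$, independent of $X$, at a uniform point $z\in I$. Consider two joint laws for $(X,X')$.

- Under $\mathbb P$, both samples follow the interpolated dynamics.
- Under $\mathbb P^\circ$, the sample $X'$ has the additional drift $-\omega_k(X'_{k-1})/\sigma_k^2$ in its $k$th Brownian phase, provided $X'_0,\dots,X'_{k-1}\in I^+$.

The additional drift cancels the preceding jump. While it is active, $X'_k$ equals the Gaussian walk $Y_k=z+\sum_{i\le k}\sigma_iZ'_i$. This walk is independent of $X$, and its marginal densities are at most $1/|I|$. Girsanov's formula and (10) give $D_{\rm KL}(\mathbb P^\circ\|\mathbb P)\le C$.

Fix a large $\Gamma$ and consider three exceptional events under $\mathbb P^\circ$.

1. For some $k$, we have $Y_{k-1}\in I^+$ and $|\omega_k(Y_{k-1})|>\Gamma\sigma$. By (10), this has probability at most $C/\Gamma^2$.
2. For some $k$, we have $X_{k-1}\in I^+$, $\omega_k(X_{k-1})>\Gamma\sigma$ and $0<Y_{k-1}-X_{k-1}\le2\omega_k(X_{k-1})$. The density of $X_{k-1}$ on $I^+$ is at most $C/\sigma$. So this has probability at most $C\sigma^{-1}\sum_k\int_{I^+}\omega_k\mathbf 1\{\omega_k>\Gamma\sigma\}\le C/\Gamma$.
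3. The Brownian motion driving $X'$ exceeds $(K\sigma^2)^{1/4}$ in absolute value. This has probability $o(1)$.

Outside these events, and for large $T$, the whole path of $X'$ stays within $w=(K\sigma^2)^{1/4}+\Gamma\sigma\to0$ of $z$.

Say that the paths *meet* if they coincide during a Brownian phase, or begin one within $2\Gamma\sigma$ of each other. We claim that they meet on the crossing event, outside the exceptional events. The sample $X$ starts to the left of $X'$ and is to its right on leaving $I^+$. If the order first changes during a Brownian phase, the paths coincide. If it first changes at jump $k$, then
$$0<Y_{k-1}-X_{k-1}\le\omega_k(X_{k-1})+\Gamma\sigma .$$
Excluding event 2 forces $\omega_k(X_{k-1})\le\Gamma\sigma$, so the gap after the jump is at most $2\Gamma\sigma$. This proves the claim.

Let $E$ be the event that the paths meet and $|X'_K-z|\le w$. For large fixed $\Gamma$ and large $T$, we have $\mathbb P^\circ(E)\ge\eta/2$. Data processing gives
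$$D_{\rm KL}(\mathbb P^\circ\|\mathbb P)\ge\mathbb P^\circ(E)\log\frac1{\mathbb P(E)}-\log2 ,$$
so $\mathbb P(E)\ge c>0$.

Let $\tau$ be the first meeting time. Let $g_z(t,y)$ be the probability that the interpolated dynamics, started from $y$ at time $t$, ends within $w$ of $z$. For $0\le\varphi\le1$, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\big(\mathbb E\varphi(m'+\sigma_kZ)\big)^2\le e^{(m-m')^2/\sigma_k^2}\,\mathbb E\varphi(m+\sigma_kZ).$$
Hence $g_z(\tau,X'_\tau)^2\le e^{4\kappa^2\Gamma^2}g_z(\tau,X_\tau)$ for both kinds of meeting. By the strong Markov property and Jensen's inequality,
$$\mathbb P(E)^2\le e^{4\kappa^2\Gamma^2}\,\mathbb P(|X_K-z|\le w)\le e^{4\kappa^2\Gamma^2}\,\frac{2w}{|I|}\to0 .$$
This contradiction proves (7).

### D.5 Proof of Theorem 3: no collapse otherwise

Suppose the condition of the theorem fails but the set collapses. Along a subsequence, and for every sufficiently small fixed $\theta>0$, we have respectively
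$$K\ge\theta T,\qquad K\ge\theta\log^2T\,\log\log T,\qquad (d/2)^K\ge\theta\log T .$$
We perturb only the last $K'\le K$ steps.

**Dimension one.** Let $K'=\lfloor\theta T\rfloor$, and take $u_k=\sigma^2\kappa^{-1}\sqrt{\epsilon/\theta}$ on those steps. Then $J(u)\le\epsilon$. By linear growth and Grönwall's inequality, the perturbed and unperturbed chains have second moments bounded uniformly in $T$ and $\theta$. Their final means differ by
$$\sqrt{\epsilon\theta}/\kappa+O(\theta)+o(1),$$
which stays positive for small fixed $\theta$. By uniform integrability, they cannot both converge to $P_0$.

**A reduction for $d\ge2$.** We will have $K'=o(T)$. The unperturbed chain satisfies $\mathbb E|X_K-X_{K-K'}|^2=O(K'/T)$, so collapse implies that the law of $X_{K-K'}$ converges to $P_0$. It is therefore enough to send the samples in a small fixed cube $V$ to its center, with probability at least $1/2$ and at cost at most $\epsilon$. A vanishing boundary layer of $V$ may be omitted. The output then cannot converge to the atomless law $P_0$.

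**Dimension at least three.** Let $K'$ be the least integer with $(d/2)^{K'}\ge\theta\log T$. Then $e_{K'}$ has order $\theta\log T$. The parameter $\lambda=\sigma^{-1/e_{K'}}$ is thus bounded in $T$, and it exceeds $4R_{1/2}^2$ when $\theta$ is small. The blocks of the $K'$-step relay have side at most $2^{K'}\sigma^{1-2/d}\to0$.

Fill a cube $V$ of diameter at most one with such blocks, each targeting the center of $V$. By Lemma 1, the cost is at most $CA\lambda|V|$. This is below $\epsilon$ for small $V$.

**Dimension two.** Write the side of $V$ as $\sigma h2^m$, where $m$ is an integer, $h\in[h_*,2h_*)$, and $h_*$ is a constant chosen below. Then $m\sim\frac12\log_2T$. Partition $V$ dyadically into level-$j$ squares of side $\sigma h2^j$.

The first step sends each level-1 square to its center. In phase $j=1,\dots,m-1$, we move from the center of each level-$j$ square to the center of its parent in
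$$n_j=\min\{j^2,\lceil\theta m\log m\rceil\}$$
equal hops. Each hop sends the disk of radius $R\sigma\sqrt{\log(j+1)}$ about the current waypoint to the next waypoint. The total number of steps is at most $1+m\lceil\theta m\log m\rceil\le K$ for large $T$.

Choose $R$ so that
$$\sum_{j\ge1}j^2(j+1)^{-R^2/(2\kappa^2)}\le\tfrac12 .$$
This sum bounds the probability that a sample ever misses its disk. Each departure waypoint is at distance at least $\sigma h2^j/(2n_j)$ from the boundary of its square. So, for large $h_*$, the disks lie inside their squares and are disjoint, and $|u_k|\le C\sigma h2^j/n_j$.

There are $|V|/(\sigma h2^j)^2$ squares at level $j$. One hop of phase $j$ therefore costs at most $C|V|\log(j+1)/n_j^2$. Summing over all hops,
$$J(u)\le C|V|\Big(1+\sum_{j<m}\frac{\log(j+1)}{n_j}\Big)\le C|V|\,(1+1/\theta).$$
This is below $\epsilon$ for small $V$. ∎

### D.6 Proof of Theorem 4

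Here $\nu_k=P_0*\mathcal N(0,m_k\sigma^2I)$ with $m_k=K-k+1$. In a small fixed neighborhood of an atom $x_*$, the other Gaussian components are exponentially smaller. In that neighborhood,
$$\nu_k(x)\asymp\sigma^{-d}e^{-|x-x_*|^2/(2m_k\sigma^2)},\qquad\sigma^2a_k(x)=-\frac{x-x_*}{m_k}+o(\sigma). \tag{11}$$
Constants in this proof may depend on all fixed data. Write $X_0=x_*+\sqrt K\sigma Z_0$ with $x_*\sim P_0$, and fix $\eta\in(0,1)$.

**Outer bound.** Put $D_k=|X_k-x_*|/\sigma$. While $X_{k-1}$ is in the above neighborhood,
$$D_k\le D_{k-1}+|u_k(X_{k-1})|/\sigma+|Z_k|+1 .$$
Let $R_1^2=2(1-\eta)(K-1)L_{K-1}$, and let $R_k^2=L_{K-k}^{1-\eta/2}$ for $2\le k\le K$. Markov's inequality gives
$$\Pr(D_1>R_1)\le\frac{2\epsilon}{R_1^2}+o(1)=\frac\rho{1-\eta}+o(1).$$

For $k\ge2$, the density of $X_{k-1}$ is at most $C\sigma^{-d}$. Within distance $\sigma R_{k-1}$ of an atom, (11) bounds this by $Ce^{R_{k-1}^2/(2m_k)}\nu_k\le CL_{K-k}^{1-\eta}\nu_k$. Hence
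$$\Pr(D_{k-1}\le R_{k-1},\ D_k>R_k)\le C\epsilon L_{K-k}^{-\eta/2}+o(1)\to0 .$$
Since $\sigma R_K\to0$, every limiting coupling of $(x_*,X_K)$ has off-diagonal mass at most $\rho/(1-\eta)$. Let $\eta\to0$.

**Inner bound.** By approximation, it suffices to move finitely many masses $q_i$ from atoms $x_i$, possibly repeated, to points $y_i$. We may assume that $\sum_iq_i<\rho$ and that no atom is exhausted.

Choose bounded sets $E_i$, disjoint for equal $x_i$, with $P_0(\{x_i\})\Pr(Z_0\in E_i)=q_i$. Choose distinct vectors $v_i$ with norms in $[1,1+\eta]$. Now let $R_1^2=2(1+\eta)(K-1)L_{K-1}$, and let $R_k^2=L_{K-k}^{1+\eta/2}$ for $2\le k<K$.

Step 1 sends $x_i+\sqrt K\sigma E_i$ to $x_i+\sigma R_1v_i$. Step $k\ge2$ sends the ball of radius $\sigma\sqrt{R_1}$ about $x_i+\sigma R_{k-1}v_i$ to $x_i+\sigma R_kv_i$, or to $y_i$ if $k=K$. The balls are disjoint for large $T$. With probability tending to one, selected samples follow their route and all others stay within $o(1)$ of their atom.

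Step 1 costs at most $((1+\eta)^3+o(1))(K-1)L_{K-1}\sum_iq_i$. At step $k\ge2$, the balls have $\nu_k$-mass at most $L_{K-k}^{-1-\eta+o(1)}$ by (11), while $|u_k|^2/\sigma^2=O(L_{K-k}^{1+\eta/2})$. These steps therefore cost $o(1)$. For small $\eta$, we get $J(u)\le\epsilon$ for all large $T$. ∎

## References

1. J. Wen and J. Yang. Distributionally robust optimization via diffusion ambiguity modeling. arXiv:2510.22757, 2025.
2. J. Wen and J. Yang. Distributionally robust optimization via generative ambiguity modeling. arXiv:2602.08976, 2026.
3. J. Wen, L. Fan and J. Yang. 3D-Learning: Diffusion-augmented distributionally robust decision-focused learning. arXiv:2602.02943, 2026.
4. Y. Song, C. Durkan, I. Murray and S. Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.
5. B. Dupuis, T. Farghly, M. Haddouche, A. Durmus and U. Simsekli. Tightening the score matching gap for diffusion models. arXiv:2607.04442, 2026.
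6. Y. Zhou. Score accuracy along the forward diffusion does not certify numerical stability in diffusion sampling. arXiv:2607.08757, 2026.
7. D. Heydecker. Pathological large deviations of the KMP process in dimension $d\ge2$. arXiv:2605.26652, 2026.
8. R. Gao, X. Chen and A. J. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. arXiv:1712.06050.
9. H. S. Witsenhausen. A counterexample in stochastic optimum control. SIAM Journal on Control 6, 1968.
10. S. Mitter and A. Sahai. Information and control: Witsenhausen revisited. In *Learning, Control and Hybrid Systems*, Springer, 1999.
11. A. E. F. Clementi et al. Divide and conquer is almost optimal for the bounded-hop MST problem on random Euclidean instances. 2005. doi:10.1007/11429647_9.
12. O. Angel, A. D. Flaxman and D. B. Wilson. A sharp threshold for minimum bounded-depth and bounded-diameter spanning trees and Steiner trees in random networks. arXiv:0810.4908.
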